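\documentclass[a4paper, 12pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\card}[1]{\vert #1 \vert}
\newcommand{\Lt}{\cc{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\imp}{\rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\tup}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Problem}[3]{%
\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textsc{#1}\\[0.3em]
\begin{tabular}{l p{0.78\textwidth}}
\textit{Input:} & #2 \\
\textit{Output:} & #3
\end{tabular}
\end{minipage}}\end{center}}

\title{The cost of declarative comparabilities:\\ abstract keys and dualization over products of lattices}
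\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the framework of declarative comparabilities, each attribute of a relation is compared through a finite lattice instead of equality.
Listing the minimal keys of a relation then amounts to dualization over a product of arbitrary, explicitly given lattices.
We solve this dualization problem in deterministic time $N^{O(\sqrt{\log N})}$ and polynomial space on inputs of size $N$, with no assumption of bounded width or distributivity.
As a consequence, $K$ minimal abstract keys of an input of size $I$ can be listed in time $(I+K)^{O(\sqrt{\log I})}$.
The same holds for the minimal left-hand sides of abstract functional dependencies.
Assuming the Weak Exponential Time Hypothesis, we then show that exhaustive search is essentially the best method on few attributes: with at most $(\log I)^{\gamma}$ attributes, for a fixed $\gamma > 0$, the least possible power of $\log I$ in the exponent is $\min(\gamma, 1/2)$.
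In this range of polylogarithmically many attributes, distributive lattices only need an exponent $O(\log \log I)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Which comparisons suffice to tell the tuples of a relation apart?
When values are compared by equality, the answer is the list of minimal keys.
Computing this list is equivalent to hypergraph dualization \cite{EG95}, whose complexity is now well understood.
For thirty years, the best bound was the $N^{o(\log N)}$ of Fredman and Khachiyan \cite{FK96}, where $N$ is the size of the input plus the output.
Elbassioni, Gajjala and Ray \cite{EGR26} recently improved it to $N^{O(\sqrt{\log N/\log\log N})}$.
By a reduction of Kobayashi, Kurita and Wasa \cite{KKW26}, the power $1/2$ of $\log N$ cannot be lowered under the Weak Exponential Time Hypothesis (Weak ETH).

Equality is often too crude for real data.
Nourine, Petit and Vilmin \cite{NPV19} let the user attach any finite lattice of degrees of similarity to each attribute.
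Keys and functional dependencies (FDs) then become \emph{abstract keys} and \emph{abstract FDs}, which live in the product of these lattices.
Their paper closes by showing that minimal abstract keys are at least as hard to list as minimal keys.
It does not say how much the freedom to choose the lattices may cost.

The underlying problem is dualization over a product of lattices.
Elbassioni solved it in quasi-polynomial time when the factors have bounded width \cite{Elb09} and when they are distributive \cite{Elb22}.
For arbitrary factors, Babin and Kuznetsov \cite{BK17} record the existence of any quasi-polynomial algorithm as an open problem.

In this paper, we show that arbitrary factors can be handled with the same power of $\log N$ in the exponent as Boolean ones.
We also show where the lattices do make a difference: under Weak ETH, about $\sqrt{\log N}$ attributes already carry the full difficulty of the problem.
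With so few attributes, classical keys are found in polynomial time.

\paragraph{Contributions.}
All lattices are finite and given explicitly.
We write $I$ for the size of a relation together with its lattices, and $K$ for a number of solutions.
\begin{itemize}
\item We solve dualization over a product of arbitrary lattices in time $N^{O(\sqrt{\log N})}$ and polynomial space (Theorem \ref{thm:main}).
This is our main result.

\item We apply it to the discovery of dependencies:
\begin{itemize}
\item The first $K$ minimal abstract keys, or minimal left-hand sides for a given right-hand side, can be listed in time $(I+K)^{O(\sqrt{\log I})}$ (Theorem \ref{thm:listing}).
If a prescribed number of violations is tolerated, the exponent becomes $O(\sqrt{\log (I+K)})$ (Theorem \ref{thm:approximate}).

\item Let $0 < \gamma \leq 1/2$ be fixed.
On at most $(\log I)^{\gamma}$ attributes, exhaustive search has exponent $O((\log I)^{\gamma})$.
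Under Weak ETH, the power $\gamma$ cannot be lowered (Theorem \ref{thm:lower}).
For distributive lattices, the exponent drops to $O(\log\log I)$ (Theorem \ref{thm:listing}).
\end{itemize}
\end{itemize}
Our optimality statements concern the power of the logarithm.
We do not recover the factor $\sqrt{\log\log N}$ that \cite{EGR26} saves in the Boolean case.

\paragraph{Paper organization.}
Section \ref{sec:nutshell} gives an example and the ideas of the algorithm.
Notation is fixed in Section \ref{sec:preliminaries}.
Section \ref{sec:dualization} proves the main theorem, and Section \ref{sec:application} derives the upper and lower bounds for keys and dependencies.
Section \ref{sec:related} compares our results and methods with earlier ones.
We close with open questions in Section \ref{sec:conclusion}.
Two lemmas that are essentially known are proved in the appendices.

\section{The algorithm in a nutshell}
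\label{sec:nutshell}

\begin{example}[Running example]
A hotel records the stay (days of arrival and departure) and the price of each booking, as in Table \ref{tab:bookings}.
Two stays may have the same arrival ($a$), the same departure ($d$) or the same length ($l$).
Any two of these force the stays to be equal ($1$), and it may be that none holds ($0$).
The five outcomes form a lattice with three atoms, which is not distributive.
Two prices are equal ($1$), close ($c$, at most $10$ apart) or far ($0$), and these outcomes form a chain.

\begin{table}[ht]
\centering
\begin{tabular}{c | c c}
 & stay & price \\ \hline
$t_1$ & $(1,3)$ & $100$ \\
$t_2$ & $(1,4)$ & $105$ \\
$t_3$ & $(2,4)$ & $140$ \\
$t_4$ & $(5,8)$ & $100$
\end{tabular}
\caption{The relation Bookings}
\label{tab:bookings}
\end{table}

The maximal results of comparing two distinct bookings form the family
\[ Q = \{\tup{a,c}, \tup{l,c}, \tup{d,0}, \tup{0,1}\}. \]
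An abstract key is a pair that lies below no member of $Q$.
Suppose that we have found the minimal keys $P = \{\tup{1,0}, \tup{a,1}, \tup{l,1}\}$.
This list is incomplete, because $\tup{d,c}$ is neither above a member of $P$ nor below a member of $Q$.
We call such an element a \emph{gap}.
\end{example}

One could treat $a$, $d$ and $l$ as Boolean attributes and use a classical algorithm.
However, the single value $1$ then has the three minimal descriptions $ad$, $al$ and $dl$.
With $n$ such attributes, one abstract key may give $3^n$ classical keys, and output sensitivity is lost.

We work in the lattices instead.
We describe a search which fixes the coordinates of a gap one by one, with the help of a guide who knows all the gaps.
We then show that the help can be written down with $O(\log^{3/2} N)$ bits, so that all possibilities can be tried.
Two facts make this possible.

First, the answers of the guide are predictable.
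Our questions are of two kinds: ``can this coordinate be at least $c$?'' and ``can it be at most $d$?''.
Suppose that we predict the answers by a weighted vote, and change the kind of question after each unexpected refusal.
Then only $O(\log N)$ predictions are wrong.
The vote adapts an idea of \cite{EGR26}.

Second, few questions are needed, which makes the wrong predictions cheap to locate.
We cannot afford enough questions to identify a value in a large lattice.
So we only ask about a small sample of the values that occur in $P$ and $Q$, and deduce a candidate.
If the candidate is wrong, then some member of $P \cup Q$ explains why.
Naming this member and the right value costs $O(\log N)$ bits, and discards all but a fraction $2^{-\sqrt{\log N}}$ of the opposite family.
We call this step a \emph{jump}.
There can only be $O(\sqrt{\log N})$ jumps.

\begin{example}[Continued]
Take $a$ as a candidate for the stay.
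No gap has this value.
Putting $a$ in the gap $\tup{d,c}$ gives an element below $q = \tup{a,c} \in Q$.
The guide names $d$ and $q$.
We fix the stay to $d$, and we learn from $q$ that the price can be taken to be at most $c$.
No member of $P$ fits below these bounds, so their largest element $\tup{d,c}$ is a gap.
\end{example}

\section{Preliminaries}
\label{sec:preliminaries}

Logarithms are in base $2$, except for $\ln$.
We refer to \cite{DP02} for lattices and to \cite{NPV19} for comparabilities.

\paragraph{Lattices, dualization}
Let $\Lt = \Lt_1 \times \dots \times \Lt_n$ be a product of finite lattices, ordered componentwise, with bottom $0$ and top $1$.
Each factor has at least two elements and is given by its elements and its order.
We put $\ell = \sum_i \card{\Lt_i}$.
For $x \in \Lt$ and $y \in \Lt_i$, we write $x_i$ for the $i$-th coordinate of $x$, and $x[i \gets y]$ for the result of replacing it by $y$.
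The interval $\{x \mid u \leq x \leq v\}$ is denoted by $[u,v]$.

An element is \emph{join-irreducible} if it is not the join of the elements strictly below it.
Every element is the join of the join-irreducible elements below it.
\emph{Meet-irreducible} elements are defined dually.
The \emph{width} of a poset is the largest size of an antichain.

Two families $P, Q \subseteq \Lt$ are \emph{separated} if $p \nleq q$ for all $p \in P$ and $q \in Q$.
A \emph{gap} is an element $x \in \Lt$ such that $p \nleq x$ for all $p \in P$ and $x \nleq q$ for all $q \in Q$.

\Problem{Dualization over a Product of Lattices (DPL)}
{Lattices $\Lt_1, \dots, \Lt_n$ and separated families $P, Q \subseteq \Lt$.}
{A gap, or the statement that none exists.}

We measure an instance by
\[ N = \ell + \card{P} + \card{Q} \qquad \text{and} \qquad S = \ell + \min(\card{P}, \card{Q}). \]
Reversing all orders and exchanging $P$ and $Q$ does not change the gaps.
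The word ``dually'' refers to this symmetry.

\paragraph{Comparabilities}
A \emph{scheme context} over the attributes $A_1, \dots, A_n$ gives each $A_i$ a lattice $\Lt_i$ and a \emph{comparability function} $f_i$.
This is a commutative and surjective map from pairs of values of $A_i$ to $\Lt_i$, computable in polynomial time.
Two tuples $t, t'$ of a relation $r$ yield the \emph{abstract tuple} $f(t,t') \in \Lt$ with coordinates $f_i(t[A_i], t'[A_i])$.
We put $f(r) = \{f(t,t') \mid t, t' \in r\}$.

For $x, y \in \Lt$, the \emph{abstract FD} $x \imp y$ holds in $r$ if every $z \in f(r)$ with $x \leq z$ satisfies $y \leq z$.
We then call $x$ a \emph{premise} of $y$.
The premises of $1$ are the \emph{abstract keys}.
Minimality always refers to the order of $\Lt$.
We denote by $I$ the size of the context and the relation together.
In particular, $\ell \leq I$ and $\card{r} \leq I$.

\paragraph{Complexity}
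All algorithms are deterministic.
A listing algorithm runs in \emph{incremental time} $F(I,K)$ if, for every $K \geq 1$, within this time it has either produced $K$ distinct solutions, or produced all solutions and stopped.

\emph{Weak ETH} states that there is no $\delta > 0$ for which \textsc{3SAT} on $\nu$ variables can be solved in time $2^{O(\nu^{1-\delta})}$, up to a factor polynomial in the length of the formula.
It is not affected by the recently reported refutations of the original ETH, see \cite{MIT26}.

\section{Dualization over products of arbitrary lattices}
\label{sec:dualization}

This section proves the following theorem.

\begin{theorem} \label{thm:main}
\textsc{DPL} can be solved in time $N^{O(\sqrt{\log S})}$, hence in time $N^{O(\sqrt{\log N})}$, and in space polynomial in $N$.
\end{theorem}

We first introduce the two steps of the search, jumps and tests.
Then we combine them, and finally we remove the guide.

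\subsection{Jumps and samples}

An interval $[u,v]$ of $\Lt$ is \emph{promising} if it contains a gap.
Its \emph{live} families are
\[ P(v) = \{p \in P \mid p \leq v\} \qquad \text{and} \qquad Q(u) = \{q \in Q \mid u \leq q\}. \]
They can only lose members when the interval shrinks.

\begin{proposition} \label{prop:stop}
Let $[u,v]$ be promising.
If $P(v) = \emptyset$, then $v$ is a gap.
If $Q(u) = \emptyset$, then $u$ is a gap.
\end{proposition}

\begin{proof}
As $v$ lies above a gap, it lies below no member of $Q$.
This gives the first claim, and the second is dual.
\end{proof}

\begin{lemma} \label{lem:jump}
Let $x \in [u,v]$ be a gap, and let $y \in \Lt_i$ be such that $x[i \gets y]$ is not a gap.
Then one of the following holds.
\begin{enumerate}
\item For some $q \in Q$, the subinterval
\[ [u',v'] = \big[\, u[i \gets x_i],\ (v \land q)[i \gets x_i] \,\big] \]
of $[u,v]$ contains $x$, and every $p \in P(v')$ satisfies $p_i \leq x_i$ and $p_i \nleq y$.
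\item For some $p \in P$, the subinterval
\[ [u',v'] = \big[\, (u \lor p)[i \gets x_i],\ v[i \gets x_i] \,\big] \]
of $[u,v]$ contains $x$, and every $q \in Q(u')$ satisfies $q_i \geq x_i$ and $q_i \ngeq y$.
\end{enumerate}
The first item holds if $y \leq x_i$, and the second holds if $y \geq x_i$.
\end{lemma}

\begin{proof}
The element $x[i \gets y]$ lies below some $q \in Q$ or above some $p \in P$.
Assume the former.
Then $y \leq q_i$, and $x_j \leq q_j$ for all $j \neq i$.
Hence $x$ belongs to the interval of the first item.
Let $p \in P(v')$.
We have $p_i \leq x_i$, and $p_j \leq q_j$ for all $j \neq i$.
If $p_i \leq y$, then $p \leq q$, which contradicts separation.
The other case gives the second item dually.

If $y \leq x_i$, then $x[i \gets y]$ lies below the gap $x$, and thus above no member of $P$.
So we are in the first case.
The claim for $y \geq x_i$ is dual.
\end{proof}

Replacing $[u,v]$ by the interval built in this proof is a \emph{$Q$-jump} in the first case, and a \emph{$P$-jump} in the second.
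To perform the jump, one only needs the triple $(i, x_i, q)$ or $(i, x_i, p)$.

The next lemma will ensure that few members survive a jump.
It is the usual greedy construction of an $\eps$-net, and is proved in Appendix \ref{app:dualization}.

\begin{lemma} \label{lem:sample}
Let $P' \subseteq \Lt$ be non-empty, $1 \leq i \leq n$, and let $0 < \eps < 1$ be rational.
One can compute in polynomial time a set $U \subseteq \Lt_i$ of size at most $1 + 2\eps^{-1} \ln \ell$ with the following property.
For all $y, z \in \Lt_i$, if at least $\eps\card{P'}$ members $p$ of $P'$ satisfy $p_i \leq z$ and $p_i \nleq y$, then some $c \in U$ satisfies $c \leq z$ and $c \nleq y$.
\end{lemma}

We call $U$ an \emph{up-sample} of $P'$ on coordinate $i$.
Reversing the order gives \emph{down-samples}.

\subsection{Tests and their prediction}
\label{subsec:tests}

In this part, we consider any process which starts from $[0,1]$ and shrinks an interval $[u,v]$, while keeping it promising.
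Some of its steps are tests, and the others are arbitrary.

\begin{definition}[test]
Let $c \in \Lt_i$ with $c \leq v_i$.
The \emph{up-test} $(i,c)$ \emph{passes} if some gap $x \in [u,v]$ satisfies $c \leq x_i$.
In this case, $u_i$ is replaced by $u_i \lor c$.
Otherwise the test \emph{fails}, and the interval is unchanged.

Dually, let $d \in \Lt_i$ with $d \geq u_i$.
The \emph{down-test} $(i,d)$ passes if some gap $x \in [u,v]$ satisfies $x_i \leq d$.
In this case, $v_i$ is replaced by $v_i \land d$.
\end{definition}

To predict the outcomes, we use two separate pools of \emph{experts}:
\begin{align*}
\cc{E}_{\mathrm{up}} &= \{1\} \cup \{q[j \gets y] \mid q \in Q,\ 1 \leq j \leq n,\ y \in \Lt_j\}, \\
\cc{E}_{\mathrm{down}} &= \{0\} \cup \{p[j \gets y] \mid p \in P,\ 1 \leq j \leq n,\ y \in \Lt_j\}.
\end{align*}
Each pool has at most $N^2$ members, and each member starts with weight $1$.
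An expert $e \in \cc{E}_{\mathrm{up}}$ \emph{objects} to the up-test $(i,c)$ if $c \nleq e_i$.
An expert $e \in \cc{E}_{\mathrm{down}}$ objects to the down-test $(i,d)$ if $e_i \nleq d$.

We predict that a test fails if the objecting experts carry more than $1/16$ of the weight of their pool.
Otherwise, we predict that it passes.
Weights only change after a wrong prediction, of which there are two types.
\begin{itemize}
\item A \emph{false alarm} is a test that passes against the prediction.
The weights of the objecting experts are set to $0$.
This multiplies the weight of the pool by at most $15/16$.
\item A \emph{miss} is a test that fails against the prediction.
The weights of the objecting experts are multiplied by $16$.
This multiplies the weight of the pool by at most $1 + 15/16 < 2$.
\end{itemize}
The process is \emph{alternating} if it obeys the following rule.
It keeps a current \emph{side}, initially up.
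It only runs tests of the current side, and it changes side exactly when a miss occurs.

\begin{lemma} \label{lem:errors}
An alternating process makes at most $E = \lceil 116 \log N \rceil$ wrong predictions.
\end{lemma}

\begin{proof}
Fix a gap $x$ in the last interval.
It belongs to all the intervals of the process.
Call $e \in \cc{E}_{\mathrm{up}}$ \emph{sound} if $x \leq e$, and call $e \in \cc{E}_{\mathrm{down}}$ sound if $e \leq x$.
If an up-test $(i,c)$ passes, then $c \leq x_i$, so no sound expert objects to it.
The same holds for down-tests.
Hence the weight of a sound expert never decreases.

First, we attach a sound expert to each miss.
Let $(i,c)$ be a missed up-test.
Since it failed, $c \nleq x_i$.
Since $c \leq v_i$ at the time of the test, the element $x[i \gets x_i \lor c]$ was in the interval at that time.
The failure shows that it is not a gap.
It lies above $x$, and thus below no member of $Q$.
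So there is $p \in P$ with
\begin{equation} \label{eq:p}
p \leq x[i \gets x_i \lor c].
\end{equation}
We attach to this miss the sound expert $p[i \gets x_i] \in \cc{E}_{\mathrm{down}}$.
Dually, for a missed down-test $(j,d)$, there is $q \in Q$ with
\begin{equation} \label{eq:q}
x[j \gets x_j \land d] \leq q,
\end{equation}
and we attach to it the sound expert $q[j \gets x_j] \in \cc{E}_{\mathrm{up}}$.

We claim that, for any two such misses, the expert attached to one of them objects to the other.
If $i = j$, then $q[j \gets x_j]$ objects to $(i,c)$, because $c \nleq x_i$.
Let $i \neq j$, and assume that neither expert objects.
This means that $c \leq q_i$ and $p_j \leq d$.
By \eqref{eq:p} and \eqref{eq:q},
\[ p_i \leq x_i \lor c \leq q_i, \qquad p_j \leq x_j \land d \leq q_j, \qquad p_h \leq x_h \leq q_h \ \text{ for } h \notin \{i,j\}. \]
Thus $p \leq q$, which contradicts separation and proves the claim.

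Now we count the misses.
Let $m_{\mathrm{up}}$ and $m_{\mathrm{down}}$ be their numbers on each side.
These differ by at most one, as the process is alternating.
Suppose that both are positive.
Averaging the claim over the $m_{\mathrm{up}} m_{\mathrm{down}}$ pairs of misses gives a side, with $m$ misses, and a sound expert that objects to at least $m/2$ of them.
Its final weight is at least $16^{m/2} = 4^m$, while its pool weighs at most $N^2 2^m$.
Hence $m \leq 2 \log N$.
In all cases, each side has at most $2 \log N + 1$ misses.

Finally, let $a$ be the number of false alarms on one side.
The pool of this side contains a sound expert, namely $1$ or $0$.
Therefore $1 \leq N^2 \, 2^{2\log N + 1} (15/16)^a$.
As $(16/15)^{11} > 2$, we get $a \leq 11(4 \log N + 1)$.
Altogether, at most $92 \log N + 24 \leq E$ predictions are wrong.
\end{proof}

\subsection{The guided search}

Assume that a gap exists, and put
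\[ k = \big\lceil \sqrt{\log S}\, \big\rceil, \qquad \eps = 2^{-k}. \]
The \emph{guided search} is the following alternating process.
It starts from $[u,v] = [0,1]$ and performs one round for each $i = 1, \dots, n$.
The weights and the side are carried over from one round to the next.
Round $i$ has three steps.

\begin{enumerate}
\item \emph{Stop if possible.}
If $P(v) = \emptyset$, return $v$.
If $Q(u) = \emptyset$, return $u$.
Otherwise, let $P^i = P(v)$ and $Q^i = Q(u)$.

\item \emph{Find a candidate $y$.}
Call $y \in [u_i, v_i]$ \emph{neutral} if
\[ \card{\{p \in P^i \mid p_i \nleq y\}} < \eps \card{P^i} \quad \text{and} \quad \card{\{q \in Q^i \mid q_i \ngeq y\}} < \eps \card{Q^i}. \]
\begin{enumerate}
\item If a neutral value exists, the round is \emph{quiet}.
The candidate is the first neutral value in a fixed ordering of $\Lt_i$.
\item Otherwise, the round is \emph{busy}.
Compute an up-sample $U$ of $P^i$ and a down-sample $D$ of $Q^i$ on coordinate $i$.
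While the sample of the current side has an unread element, read the first such element and run the corresponding test.
An element $c \in U$ with $c \nleq v_i$, or $d \in D$ with $d \ngeq u_i$, is read without a test.
When this loop ends, the candidate is the current $u_i$ if the side is up, and the current $v_i$ if it is down.
\end{enumerate}

\item \emph{Fix the coordinate.}
If some gap of $[u,v]$ has $i$-th coordinate $y$, set $u_i$ and $v_i$ to $y$.
Otherwise, choose a gap $x \in [u,v]$ and perform the jump of Lemma \ref{lem:jump}.
\end{enumerate}
After round $n$, we have $u = v$, and this element is returned.

In the second case of Step 3, the element $x[i \gets y]$ lies in $[u,v]$, so it is not a gap and Lemma \ref{lem:jump} applies.
Thus the interval remains promising throughout.
With Proposition \ref{prop:stop}, it follows that the search returns a gap.

\begin{lemma} \label{lem:few-jumps}
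Assume that $\card{Q} \leq \card{P}$.
The guided search performs at most $1 + (\log N)/k$ $Q$-jumps and at most $1 + (\log S)/k$ $P$-jumps.
\end{lemma}

\begin{proof}
We show that a $Q$-jump in round $i$ leaves fewer than $\eps\card{P^i}$ live members in $P$, and that a $P$-jump leaves fewer than $\eps\card{Q^i}$ in $Q$.
In a quiet round, this follows from Lemma \ref{lem:jump} and the neutrality of $y$.

Consider a busy round whose loop ends on the side up, and which ends with a jump using the gap $x$.
All of $U$ has been read, and $y = u_i \leq x_i$ just before the jump.
So this is a $Q$-jump, and each member $p$ that remains live satisfies $p_i \leq x_i$ and $p_i \nleq y$.
Suppose that there are at least $\eps\card{P^i}$ of them.
By Lemma \ref{lem:sample}, some $c \in U$ satisfies $c \leq x_i$ and $c \nleq y$.
When $c$ was read, the gap $x$ was in the interval.
Hence the test $(i,c)$ was run, and it passed.
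This gives $c \leq y$, a contradiction.
Dually, if the loop ends on the side down, a jump is a $P$-jump and leaves fewer than $\eps\card{Q^i}$ live members in $Q$.

Both live families are non-empty at the start of a round with a jump.
If there are $h \geq 1$ $Q$-jumps, the last one thus gives $1 \leq \eps^{h-1}\card{P} \leq 2^{-k(h-1)} N$.
The bound for $P$-jumps follows in the same way from $\card{Q} \leq S$.
\end{proof}

\begin{lemma} \label{lem:few-tests}
The guided search runs at most $T = E \lceil \eps^{-2} \log \ell \rceil$ tests.
\end{lemma}

\begin{proof}
Tests only occur in busy rounds.
A busy round fixes its coordinate to a value which belongs to $[u_i,v_i]$ at the start of the round, and which is therefore not neutral.
So at least $\eps\card{P^i}$ members of $P^i$, or at least $\eps\card{Q^i}$ members of $Q^i$, cease to be live.
The product $\card{P(v)} \, \card{Q(u)}$ is thus multiplied by at most $1 - \eps$.
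It is at most $N^2$ initially, and at least $1$ at the start of each busy round.
Hence there are at most $1 + 2\eps^{-1}\ln N \leq 2\eps^{-1}\log N$ busy rounds.
By Lemma \ref{lem:sample}, each runs at most $2(1 + 2\eps^{-1}\ln \ell) \leq 4\eps^{-1}\log \ell$ tests.
The total is at most $8\eps^{-2} \log N \log \ell \leq T$.
\end{proof}

\subsection{Removing the guide}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By duality, assume that $\card{Q} \leq \card{P}$.
A \emph{record} consists of:
\begin{itemize}
\item a set of at most $E$ positions in $\{1, \dots, T\}$;
\item at most $1 + (\log N)/k$ triples $(i,z,q)$ with $z \in \Lt_i$ and $q \in Q$;
\item at most $1 + (\log S)/k$ triples $(i,z,p)$ with $z \in \Lt_i$ and $p \in P$.
\end{itemize}

The guided search uses its knowledge of the gaps in two places only: to obtain the outcome of a test, and in Step 3.
Given a record, we \emph{replay} the search without this knowledge.
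We number the tests in the order in which they are run.
A test has its predicted outcome, unless its position is in the record, in which case it has the opposite one.
In Step 3 of round $i$, we perform the jump described by the triple with first entry $i$ if there is one.
Otherwise, we accept the candidate.
We abandon the record if two triples have the same first entry, or if $u \leq v$ ceases to hold.
At the end, we check directly whether the returned element is a gap.

A replay takes time polynomial in $N$.
Indeed, it runs at most $2\ell$ tests, the samples are computed in polynomial time, and the weights are integers with $O(\log N)$ bits.

The algorithm replays all records in turn, in polynomial space.
It outputs the first gap that it finds, and otherwise states that none exists.
Suppose that a gap exists.
By Lemmas \ref{lem:errors}, \ref{lem:few-jumps} and \ref{lem:few-tests}, the wrong predictions and the jumps of the guided search form a record.
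Its replay reproduces the guided search step by step, and so returns a gap.
Hence the algorithm is correct.

It remains to count the records.
There are at most $(3T/E)^E$ sets of positions.
There are $\ell\card{Q} < S^2$ triples of the first kind and $\ell\card{P} < N^2$ of the second.
The logarithm of the number of records is therefore at most
\[ E \log \frac{3T}{E} + 2 \log S \Big(1 + \frac{\log N}{k}\Big) + 2 \log N \Big(1 + \frac{\log S}{k}\Big). \]
As $\ell \leq S$, we have $\log(3T/E) = O(k + \log\log \ell) = O(k)$.
By the choice of $k$, each of the three terms is $O(\log N \sqrt{\log S})$.
\end{proof}

When the irreducible elements can be covered by few chains, binary search can replace the samples, and no jump is needed.

\begin{theorem} \label{thm:width}
Assume that, in each $\Lt_i$, the join-irreducible elements and the meet-irreducible elements both form posets of width at most $w$.
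Then \textsc{DPL} can be solved in time $N^{O(\log (2nw\log \ell))}$.
If all the $\Lt_i$ are distributive, it can be solved in time $N^{O(\log(2n \log \ell))}$.
\end{theorem}

\begin{proof}
By Dilworth's theorem, each of these posets can be partitioned into at most $w$ chains, and such a partition can be found in polynomial time by bipartite matching.
We replace round $i$ of the guided search as follows.

On the side up, we take the chains of join-irreducible elements of $\Lt_i$ in turn, and run a binary search on each with up-tests.
An element $c \nleq v_i$ counts as a failure and is not tested.
After at most $\lceil \log \ell \rceil$ tests, the chain is cut in two.
The last element below the cut, if any, has passed, and the first element above it, if any, has failed.
The side down treats the meet-irreducible elements dually.
A change of side suspends the work of one side and resumes that of the other.
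We stop when the current side has cut all its chains.

Suppose that this side is up, and let $x \in [u,v]$ be a gap.
No element above a cut is below $x_i$, and every element below a cut is below $u_i$.
So every join-irreducible element below $x_i$ is below $u_i$, which gives $x_i = u_i$.
We may thus set $v_i$ to $u_i$.
The other case is dual.

This process is alternating and runs at most $T' = 2nw\lceil \log \ell \rceil$ tests.
By Lemma \ref{lem:errors}, it is determined by one of at most $(T'+1)^E$ sets of positions, and we replay them all.

In a distributive lattice, distinct subsets of an antichain of join-irreducible elements have distinct joins, and dually.
So we can take $w \leq \log \ell$, which gives the second bound.
\end{proof}

\section{Application to abstract keys and dependencies}
\label{sec:application}

We first derive listing algorithms from Section \ref{sec:dualization}.
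Then we prove a lower bound in terms of the number of attributes.

\subsection{Listing minimal premises}

\Problem{Minimal Premises}
{A scheme context on $n$ attributes, a relation $r$, and $y \in \Lt$.}
{All minimal $x \in \Lt$ such that $x \imp y$ holds in $r$.}

For $y = 1$, the solutions are the minimal abstract keys.

\begin{theorem} \label{thm:listing}
\textsc{Minimal Premises} can be solved in incremental time $(I+K)^{O(\sqrt{\log I})}$.
If all the lattices are distributive, it can be solved in incremental time $(I+K)^{O(\log(2n\log I))}$.
\end{theorem}

\begin{proof}
Let $Q = \{z \in f(r) \mid y \nleq z\}$.
The premises of $y$ are the elements that lie below no member of $Q$, and they form an upward closed set.
Let $P$ be the family of minimal premises found so far.
Then $P$ and $Q$ are separated, and every missing minimal premise is a gap.
So we can stop when there is no gap.

Given a gap, we lower one coordinate at a time, for as long as we can do so and keep a premise.
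This takes polynomial time and ends on a minimal premise.
It is not in $P$, because it lies below a gap.

Each solution, and the final stop, thus costs one instance of \textsc{DPL} with $S \leq I + I^2$ and $N \leq I + I^2 + K$.
We conclude with Theorems \ref{thm:main} and \ref{thm:width}.
\end{proof}

\begin{remark}
A \emph{reality} $g$ in the sense of \cite{NPV19} is given by a tuple of thresholds $x_g$: two values of $A_i$ count as equal if their comparison is at least $(x_g)_i$.
A classical FD $X \imp A_i$ holds in $g$ if and only if the restriction of $x_g$ to $X$, completed by bottom elements, is a premise of $0[i \gets (x_g)_i]$.
Hence the minimal premises of the fewer than $\ell$ tuples with a single non-bottom coordinate describe the FDs of all realities at once.
\end{remark}

On unclean data, one usually tolerates some violations.
For a fixed $y$, let
\[ V(x) = \{(t,t') \in r \times r \mid x \leq f(t,t') \text{ and } y \nleq f(t,t')\}. \]
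Given an integer $\tau \geq 0$, we say that $x$ is a \emph{$\tau$-premise} of $y$ if $\card{V(x)} \leq \tau$.
The maximal elements that are not $\tau$-premises can no longer be read off the relation.
We generate them along the way, as in \cite{BI95, GK99}.
Their number is controlled by an intersection inequality of Boros, Gurvich, Khachiyan and Makino \cite{BGKM03}.
We prove the form that we need in Appendix \ref{app:application}.

\begin{lemma} \label{lem:intersection}
Let $\cc{X}$ and $\cc{Y}$ be families of subsets of a finite set $\Omega$, and let $\tau$ be an integer such that $\card{X} > \tau$ for all $X \in \cc{X}$ and $\card{Y} \leq \tau$ for all $Y \in \cc{Y}$.
Assume that $\card{\cc{X}} \geq 2$, and that the intersection of any two distinct members of $\cc{X}$ is included in a member of $\cc{Y}$.
Then $\card{\cc{X}} \leq \card{\Omega} \, \card{\cc{Y}}$.
\end{lemma}

\begin{theorem} \label{thm:approximate}
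Given a scheme context, a relation $r$, $y \in \Lt$ and $0 \leq \tau \leq \card{r}^2$, the minimal $\tau$-premises of $y$ can be listed in incremental time $(I+K)^{O(\sqrt{\log (I+K)})}$.
\end{theorem}

\begin{proof}
Call an element \emph{good} if it is a $\tau$-premise, and \emph{bad} otherwise.
We have $V(x \lor x') = V(x) \cap V(x')$, so the good elements form an upward closed set.
We keep a family $P$ of minimal good elements and a family $Q$ of maximal bad elements, both empty at first.
They are separated.
We maintain the invariant that the join of any two distinct members of $Q$ lies above a member of $P$.

At each iteration we solve \textsc{DPL}.
If there is no gap, then $P$ contains all minimal good elements, and we stop.
If we obtain a good gap, we lower it to a new member of $P$.
If we obtain a bad gap, we raise it to a new member $q$ of $Q$.
For every other $q' \in Q$, the element $q \lor q'$ is good, by maximality.
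If it lies above no member of $P$, we lower it to a new member of $P$.
This restores the invariant.
Members of $P$ are output when they are found.

Let $q, q' \in Q$ be distinct.
By the invariant, $V(q) \cap V(q') \subseteq V(p)$ for some $p \in P$.
As $\card{V(p)} \leq \tau < \card{V(q)}$, this also shows that $V(q) \neq V(q')$.
Lemma \ref{lem:intersection}, with $\Omega = r \times r$, gives $\card{Q} \leq 1 + I^2\card{P}$ at the start of each iteration.
Every iteration but the last enlarges $P$ or $Q$.
Hence $K$ solutions cost $O(I^2K)$ instances of \textsc{DPL}, each with $N = O(I^2K)$.
Theorem \ref{thm:main} concludes the proof.
\end{proof}

\subsection{Hardness on few attributes}

Exhaustive search over $\Lt$ lists the minimal abstract keys in time $I^{O(n)}$.
This is better than the general bound of Theorem \ref{thm:listing} when $n$ is well below $\sqrt{\log I}$.
We show that it is essentially optimal in that range.

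We use the labelling of assignments by polynomials of Kobayashi, Kurita and Wasa \cite{KKW26}, see also \cite[Section 3]{Mar26}.
What we add is that the sets occurring in such a construction generate small lattices.
Many blocks of variables can therefore be merged into a single attribute.

\begin{lemma} \label{lem:reduction}
Let $\varphi$ be a CNF with $\nu$ variables and $m \geq 1$ clauses, none of them empty, and let $1 \leq n \leq \nu$.
For some $M = 2^{O(\nu/n + n^2 \log(\nu+m))}$, one can build in time $M$ a scheme context on $n$ attributes, a relation $r$, and a class of \emph{thin} abstract tuples, recognizable in polynomial time, such that:
\begin{enumerate}
\item $\varphi$ is satisfiable if and only if $r$ has a thin minimal abstract key;
\item at most $M$ minimal abstract keys of $r$ are not thin.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\FF$ be a field of prime order $s$, with $\nu + m \leq s \leq 2(\nu+m)$.
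We index the clauses $C_{\alpha}$ by distinct elements $\alpha \in \FF$.
Put $b = n \lfloor \log s \rfloor$ and $h = \lceil \nu/(nb) \rceil$.
Note that
\begin{equation} \label{eq:size}
nh \log s \leq 2\nu/n + n \log s.
\end{equation}
After adding unused variables, we split the variables into $nh$ blocks of size $b$.
Let $Y_j$ be the set of truth assignments of block $j$.
As $\card{Y_j} = 2^b \leq s^n$, we can give the members $a$ of $Y_j$ distinct polynomials $\pi_a$ over $\FF$ of degree less than $n$.

First, we define the lattices.
Let $\cc{F}_j$ be the family of subsets of $Y_j$ that are defined by a conjunction, possibly empty, of conditions on $a$ of two kinds: ``$a$ satisfies a given literal of block $j$'', and ``$\pi_a(\alpha) = \sigma$'' for given $\alpha, \sigma \in \FF$.
This family contains $Y_j$ and is closed under intersection, so it is a lattice under inclusion.
It also contains $\emptyset$ and all singletons.
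A polynomial of degree less than $n$ is determined by $n$ values.
So a non-empty member of $\cc{F}_j$ can be defined with at most $n$ conditions of the second kind, and
\[ \card{\cc{F}_j} \leq 1 + 3^b (s^2+1)^n \leq s^{5n}. \]
We give $h$ blocks to each attribute $A_i$, and let $\Lt_i$ be the product of their lattices $\cc{F}_j$.
Thus $\card{\Lt_i} \leq s^{5nh}$.
An abstract tuple $x$ has one component $x^{(j)} \in \cc{F}_j$ for each block $j$.
It is \emph{thin} if each of these components has at most one element.

Next, we define the relation.
For each clause $C_{\alpha}$ and each $\sigma \in \FF^{nh}$, let $q_{\alpha,\sigma}$ be the abstract tuple with components
\[ q_{\alpha,\sigma}^{(j)} = \{a \in Y_j \mid a \text{ satisfies no literal of } C_{\alpha}, \text{ and } \pi_a(\alpha) = \sigma_j\}. \]
It differs from $1$, since $C_{\alpha}$ is not empty.
List these $m s^{nh}$ abstract tuples as $q^1, q^2, \dots$.
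The domain of $A_i$ is $\Lt_i \times \mathbb{N} \times \{0,1\}$.
The function $f_i$ returns the top of $\Lt_i$ on equal values.
It returns $z$ on the two values $(z,\kappa,0)$ and $(z,\kappa,1)$, in either order, and the bottom of $\Lt_i$ in all other cases.
It is commutative and surjective.
For each $q^{\kappa}$ and each $\theta \in \{0,1\}$, we put in $r$ the tuple whose value on $A_i$ is $(q^{\kappa}_i, \kappa, \theta)$.
Then $f(r)$ contains all the $q_{\alpha,\sigma}$, and no other element except $0$ and $1$.
By \eqref{eq:size}, the whole construction takes the time claimed.

Say that $x$ \emph{settles} $C_{\alpha}$ if some component $x^{(j)}$ contains an assignment that satisfies a literal of $C_{\alpha}$, or contains two assignments whose polynomials differ at $\alpha$.
This fails exactly when $x \leq q_{\alpha,\sigma}$ for some $\sigma$.
Hence $x$ is an abstract key if and only if it settles every clause.

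We prove the first item.
A thin key settles every clause in the first way, so it is a partial assignment which satisfies $\varphi$.
Conversely, a satisfying assignment gives a key whose components are singletons, and any minimal key below it is thin.

We move to the second item.
Let $x$ be a minimal key with two assignments $a \neq a'$ in the same component.
The polynomials $\pi_a$ and $\pi_{a'}$ agree on at most $n-1$ points, so $a$ and $a'$ settle all clauses but at most $n-1$.
Each remaining clause is settled by at most two assignments that occur in $x$.
Let $Z$ be the set of all these assignments, so that $\card{Z} \leq 2n$.
The least abstract tuple whose components contain the members of $Z$ is a key, and it lies below $x$.
By minimality, it equals $x$.
Thus $Z$ determines $x$, and there are at most $(nhs^n + 1)^{2n} = 2^{O(n^2 \log s)}$ such keys.
\end{proof}

\begin{theorem} \label{thm:lower}
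Assume Weak ETH, and let $0 < \beta < \gamma \leq 1/2$ be constants.
No algorithm lists the minimal abstract keys of every input with at most $(\log I)^{\gamma}$ attributes in total time
\[ (I+K)^{O((\log (I+K))^{\beta})}, \]
where $K$ is the number of these keys.
\end{theorem}

\begin{proof}
Assume that such an algorithm exists.
By slightly increasing $\beta$ and decreasing $\gamma$, we may take both to be rational.
Let $\varphi$ be a 3-CNF with $\nu$ variables.
We may assume that it has at least one clause, and no empty or repeated clause, so that $m = O(\nu^3)$.

We apply Lemma \ref{lem:reduction} with $n = \lceil \nu^{\gamma/(1+\gamma)} \rceil$.
As $\gamma \leq 1/2$, the three numbers $\nu/n$, $n^2$ and $n^{1/\gamma}$ are all $O(\nu^{1/(1+\gamma)})$.
We repeat members of the list $q^1, q^2, \dots$ until $r$ has at least $2^{n^{1/\gamma}}$ tuples.
This does not change the keys, and it ensures that $n \leq (\log I)^{\gamma}$.

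If $\varphi$ is unsatisfiable, then $K \leq M$, and so $\log(I+K) = O(\nu^{1/(1+\gamma)} \log \nu)$.
The algorithm then stops within a computable time limit
\[ 2^{O(\nu^{(1+\beta)/(1+\gamma)} \log^2 \nu)}. \]
We run it up to this limit.
If it has not stopped, then $\varphi$ is satisfiable.
If it has stopped, then $\varphi$ is satisfiable if and only if one of the listed keys is thin.
Since $(1+\beta)/(1+\gamma) < 1$, this contradicts Weak ETH.
\end{proof}

Combining exhaustive search with Theorems \ref{thm:listing} and \ref{thm:lower}, we obtain the following under Weak ETH.
For any fixed $\gamma > 0$, on inputs with at most $(\log I)^{\gamma}$ attributes, the least $\beta$ for which minimal abstract keys can be listed in total time $(I+K)^{O((\log I)^{\beta})}$ is $\min(\gamma, 1/2)$.
Table \ref{tab:complexity} gathers the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l | c | c}
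 & $n \leq (\log I)^{\gamma}$, $\ 0 < \gamma \leq 1/2$ & any $n$ \\ \hline
Equality & $O(1)$ & $O\big(\sqrt{\log N / \log\log N}\big)$ \cite{EGR26} \\
Distributive lattices & $O(\log\log I)$ (Theorem \ref{thm:listing}) & $O(\sqrt{\log I})$ (Theorem \ref{thm:listing}) \\
Arbitrary lattices & $O((\log I)^{\gamma})$ & $O(\sqrt{\log I})$ (Theorem \ref{thm:listing})
\end{tabular}
\caption{Exponent of $N = I+K$ in the time needed to list the minimal abstract keys. Under Weak ETH, the powers $\gamma$ and $1/2$ in the last row are optimal (Theorem \ref{thm:lower}).}
\label{tab:complexity}
\end{table}

\section{Related work}
\label{sec:related}

Abstract FDs, abstract keys and realities come from \cite{NPV19}.
When the lattices are chains of similarity thresholds, minimal premises are close to the matching dependencies whose discovery is studied in \cite{SPK20}.

Quasi-polynomial dualization was extended from Boolean lattices to products of chains by Boros et al.\ \cite{BEG02}.
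The closest earlier result to Theorem \ref{thm:main} is due to Elbassioni \cite{Elb09}.
If every factor has width at most $W$, his algorithm runs in time $\mathrm{poly}(\ell)\, \mu^{o(\log \mu) W^2 \log W}$, where $\mu = \card{P} + \card{Q}$.
Our exponent does not involve $W$, which can be almost as large as $\ell$.
Elbassioni \cite{Elb22} also obtained an exponent $o(\log \mu)$ for distributive lattices.
That result allows the lattice to be given by its poset of join-irreducible elements, a representation that we do not treat.
For general lattices, some restriction on the representation is needed.
Dualization is \textsf{coNP}-hard when the lattice is given by its irreducible elements or by implications \cite{BK17}, even with premises of size two \cite{DN20}.

Section \ref{subsec:tests} owes its method to Elbassioni, Gajjala and Ray \cite{EGR26}.
They use a multiplicative vote in the tradition of \cite{LW94}, with predictors made from an edge by changing one coordinate.
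They bound the number of forced choices by pairing private edges of the two families.
The word ``gap'' is also theirs.
In the Boolean case, rejecting one value of a coordinate determines that coordinate.
In a lattice, a failed test may leave almost all values open.
This is why we use two kinds of tests, each with its own pool, and alternate between them.
Their description is then shortened by completion tests and by grouping the forced choices.
We use samples and jumps instead, and this is what removes the dependence on the width of the factors.
The samples are $\eps$-nets in the sense of \cite{HW87}.
Restricting along a member of one family in order to shrink the other goes back to \cite{FK96}.

That the power $1/2$ is necessary on an unrestricted number of attributes already follows from \cite{KKW26}, as noted in \cite{EGR26}.
Mary \cite{Mar26} adapted the same reduction to hypergraphs of bounded dimension.
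The polynomial labels and the bound $\card{Z} \leq 2n$ in Lemma \ref{lem:reduction} come from this construction.
The new content of Theorem \ref{thm:lower} is the small number of attributes.

\section{Conclusion}
\label{sec:conclusion}

We have shown that dualization over a product of arbitrary, explicitly given lattices takes time $N^{O(\sqrt{\log N})}$.
The minimal abstract keys and premises of a relation can thus be listed within this bound, whichever comparabilities are declared.
Under Weak ETH, the power of the logarithm is optimal.
Under the same hypothesis, on polylogarithmically many attributes, arbitrary lattices are strictly harder than distributive ones, and in particular than equality.

We leave three questions open.
First, can the exponent of Theorem \ref{thm:main} be lowered to $O(\sqrt{\log N/\log\log N})$?
Second, does \textsc{DPL} reduce in polynomial time to hypergraph dualization?
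This would answer the first question.
Third, is the complement of \textsc{DPL} \textsf{W}[1]-hard when parameterized by the number of factors?
Theorem \ref{thm:lower} needs a number of attributes that grows with the input, and does not settle this.

\appendix

\section{Proofs of Section \ref{sec:dualization}}
\label{app:dualization}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Say that $c \in \Lt_i$ \emph{hits} a pair $(y,z)$ of elements of $\Lt_i$ if $c \leq z$ and $c \nleq y$.
Call the pair \emph{heavy} if it is hit by $p_i$ for at least $\eps\card{P'}$ members $p$ of $P'$.
There are at most $\ell^2$ heavy pairs, and we can list them in polynomial time.

We start from $U = \emptyset$, and consider the heavy pairs that no element of $U$ hits.
As long as there is one, averaging over $P'$ gives a member $p$ such that $p_i$ hits a fraction at least $\eps$ of these pairs.
We add $p_i$ to $U$ for the first such $p$.
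After $j$ steps, at most $\ell^2 (1-\eps)^j \leq \ell^2 \exp(-\eps j)$ pairs remain.
This is less than $1$ as soon as $j > 2\eps^{-1}\ln \ell$.
\end{proof}

\section{Proofs of Section \ref{sec:application}}
\label{app:application}

\begin{proof}[Proof of Lemma \ref{lem:intersection}]
We use induction on $\card{\Omega}$.
The hypotheses imply that $\cc{Y} \neq \emptyset$, so that $\tau \geq 0$.
Thus $\cc{X}$ has two distinct non-empty members, and $\card{\Omega} \geq 2$.
This proves the claim when $\card{\cc{X}} = 2$.
Assume now that $\card{\cc{X}} \geq 3$.

Suppose first that some $\omega \in \Omega$ belongs to at most one member of $\cc{X}$.
We discard this member, if it exists, and we delete $\omega$ from $\Omega$ and from the members of $\cc{Y}$.
The hypotheses still hold.
By induction, $\card{\cc{X}} - 1 \leq (\card{\Omega} - 1)\card{\cc{Y}}$, and the claim follows.

Otherwise, for each $\omega \in \Omega$, let $\cc{X}_{\omega}$ and $\cc{Y}_{\omega}$ consist of the members of $\cc{X}$ and $\cc{Y}$ that contain $\omega$, with $\omega$ deleted.
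These two families satisfy the hypotheses on $\Omega \setminus \{\omega\}$, with $\tau - 1$ in place of $\tau$.
By induction, $\card{\cc{X}_{\omega}} \leq \card{\Omega} \, \card{\cc{Y}_{\omega}}$.
Summing over $\omega$ gives
\[ (\tau+1)\card{\cc{X}} \leq \sum_{\omega} \card{\cc{X}_{\omega}} \leq \card{\Omega} \sum_{\omega} \card{\cc{Y}_{\omega}} \leq \tau \, \card{\Omega} \, \card{\cc{Y}}, \]
which implies the claim.
\end{proof}

\end{document}
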